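# Learning with feature feedback: a simpler analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who labels a document can also point to the words that decided the label. Poulis and Dasgupta showed that counting the topics behind such words reveals which topics predict which labels. We prove this theorem, with its original constant, from one use of $1+u\le e^u$ and one use of Markov's inequality. The argument quotes no tail bound and never conditions on the amount of feedback received. As a result, it also covers sampling without replacement, where the earlier conditioning step can fail. We include short proofs of their other three theorems.

## 1 INTRODUCTION

A label says what class a document belongs to, but not why. *Feature feedback* supplies part of the reason. Suppose an annotator files an article under "sports" and marks the word "wicket". The learner can treat this as a vote that the topics behind the word predict "sports". Some votes will be misleading, since a word can belong to several topics. How many votes must a topic collect before they can be trusted?

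Poulis and Dasgupta [2017], henceforth PD, showed that logarithmically many suffice. This correctness guarantee is their Theorem 2. They do not single out a main theorem, and we take it to be this one, since it justifies their algorithm for learning from vague feedback. They also proved a hardness result for learning without feedback, a bound on the number of labels needed, and a Rademacher bound for linear separators.

**Contributions.** The earlier proof of correctness conditions on the number of votes a topic has received. It then applies an upper-tail Chernoff bound to the wrong labels and a lower-tail Chernoff bound to the right one, and finishes with a union bound. It is brief because the two tail bounds are quoted.

We instead give each topic-label pair an explicit score. Every score has mean at most 1, and any mistake makes some score large. This is simpler in three ways.

- No concentration theorem is needed, and there is no parameter to optimize or logarithm to expand.
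- One calculation handles both right and wrong labels.
- The random number of votes is part of the score, so no conditional distribution has to be identified.

The last point also closes a gap. The conditioning step of PD is valid for independent draws, whereas their algorithm draws without replacement. Our proof handles that case with one additional elementary inequality, which we prove.

For completeness we also prove the other three theorems. There we remove intermediate steps using classical arguments, and claim no new technique.

Section 2 discusses earlier work. Section 3 states the results for probabilistic disjunctions, and Section 4 the result for linear separators. The proofs are in the Appendix, the main one in Section A.2.

## 2 RELATED WORK

The models, the algorithm and the guarantees considered here are due to PD, and theirs is the only earlier proof of the correctness theorem that we know. Later theory has addressed other models, including discriminative feature feedback [Dasgupta and Sabato, 2020] and linear bandits [Oswal et al., 2019].

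Our score comes from the exponential moment method of Bernstein and Chernoff. Mulzer [2018] surveys this and other routes to the tail bounds that PD quote. Putting a random clock into the exponent is also an established idea: see Ville [1939], Freedman [1975], and the general treatment of Howard et al. [2020]. Ota et al. [2026] use related supermartingales to certify the winner of a vote. Our contribution is to choose a score for which the assumption of PD is exactly the inequality needed.

The hardness problem is monotone satisfiability in different language, and Gold [1978] showed that to be NP-complete. Quoting his result would hide the reduction, so we give one, using the gate encoding of Tseitin [1968].

For linear separators, PD invoke the strong convexity theorem of Kakade et al. [2009]. The older second-moment argument of Bartlett and Mendelson [2002] is enough. See Awasthi et al. [2020] for that argument and its extensions to other norms.

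## 3 PROBABILISTIC DISJUNCTIONS

There are $T$ topics and $k\ge2$ labels. A document $x$ is represented by a probability vector $\theta(x)$ over topics. An unknown map $\ell:[T]\to[k]\cup\{?\}$ gives labels to the *predictive* topics $P=\{t:\ell(t)\ne{?}\}$. In the *probabilistic disjunction model* (PDM), every document has positive weight on $P$, and

$$\Pr(\text{label}=y\mid x)=\frac{\sum_{t:\ell(t)=y}\theta_t(x)}{\sum_{t\in P}\theta_t(x)}. \tag{1}$$

A candidate map for which the numerator vanishes gives $(x,y)$ likelihood zero. Fitting this model from labels alone is intractable.

**Theorem 1** (PD, Theorem 1). *Given documents with labels in $\{0,1\}$, it is NP-complete to decide whether some $\ell:[T]\to\{0,1,?\}$ has nonzero likelihood.*

(See Section A.1.) PD start from 3SAT and use two topics per variable, tied together by extra documents. We start directly from circuits and need one topic per wire and a single kind of gadget.

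### 3.1 Learning from Votes

The learner draws $m$ documents uniformly from a finite corpus, where the budget $m$ is fixed in advance. We allow sampling either with or without replacement. For each document, the annotator returns a label and some words, and the words determine a set of *selected* topics. Given the documents, the responses are independent, and each has a distribution that depends only on its own document.

Let $n_{ty}$ count the draws on which topic $t$ was selected and the label was $y$, and let $n_t=\sum_y n_{ty}$. The rule of PD has two parameters, a fraction $\lambda>0$ and a positive integer $n_o$.

**Topic labeling rule.** Let $y$ maximize $n_{ty}$. If $n_t\ge n_o$ and $n_{ty}\ge\lambda n_t$, set $\widehat\ell(t)=y$. Otherwise set $\widehat\ell(t)={?}$.

### 3.2 Guarantees

**Correctness.** The main theorem does not assume (1). It asks only that votes favor the right label. For a random document, write

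$$p_{ty}=\Pr(\text{label}=y\mid t\text{ is selected}).$$

Topics that are never selected can be ignored.

**Assumption 1.** *If $y=\ell(t)$ then $p_{ty}\ge2\lambda$. Otherwise $p_{ty}\le\lambda/2$.*

Call it a *mistake* if some topic has $n_t\ge n_o$ and $\widehat\ell(t)\ne\ell(t)$.

**Theorem 2** (PD, Theorem 2). *Under Assumption 1, the probability of a mistake is at most $Tk\,(5/6)^{\lambda n_o}$. In particular, for $0<\delta<1$, it is at most $\delta$ whenever*

$$n_o\ge\frac6\lambda\ln\frac{Tk}{\delta}.$$

(See Section A.2.) The idea is to measure the evidence that votes for $(t,y)$ arrive at the threshold rate $\lambda$ rather than at the rate $2\lambda$ or $\lambda/2$ in the assumption. Our score is the likelihood ratio one would use for Poisson counts, although the proof makes no such approximation.

**Number of labels.** A topic can be learned only if the annotator selects it often enough.

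**Assumption 2.** *There is a constant $c_o>0$ such that, on any document $x$ with label $y$, each topic $t$ with $\ell(t)=y$ is selected with probability at least $c_o\,\theta_t(x)/\sum_{t':\ell(t')=y}\theta_{t'}(x)$.*

The *prevalence* of $t\in P$ is $\gamma_t=\mathbb E_x\big[\theta_t(x)/\sum_{t'\in P}\theta_{t'}(x)\big]$.

**Theorem 3** (PD, Theorem 3). *Suppose (1) and Assumption 2 hold, and let $t\in P$ have $\gamma_t>0$. For any budget, the expected number of documents labeled until $n_t$ reaches $n_o$ or the budget is spent is at most $n_o/(c_o\gamma_t)$. With replacement, the budget may be infinite.*

(See Section A.4.) Without replacement the truncation is necessary, since the corpus may run out.

## 4 LINEAR SEPARATORS

In the second model of PD, feedback identifies the support $R$ of a target $w^*\in\mathbb R^p$, and the learner regularizes those coordinates less. Fix $c>1$. Let $A$ be diagonal, with $A_{jj}=1/c$ for $j\in R$ and $A_{jj}=1$ otherwise. Write $\|w\|_A^2=w^TAw$, and split any vector as $x=(x_R,x_o)$ according to $R$.

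Consider $\mathcal F=\{w:\|w\|_A\le\|w^*\|_A\}$. For i.i.d. points $x_i\in\mathcal X$ and independent uniform signs $\sigma_i$, its Rademacher complexity is

$$R_n(\mathcal F)=\mathbb E\sup_{w\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\,w\cdot x_i.$$

**Theorem 4** (cf. PD, Theorem 5).

$$R_n(\mathcal F)\le\|w^*\|_2\sqrt{\frac1n\,\mathbb E\left[\frac1c\|x_o\|_2^2+\|x_R\|_2^2\right]}.$$

(See Section B.) The bound of PD follows, since it has a maximum over $\mathcal X$ in place of the expectation and $2/n$ in place of $1/n$.

## Conclusion

The correctness of topic labeling rests on two facts about one score: feedback does not increase it on average, and a mistake forces it to be large. For independent draws, the argument also permits the learner to choose when to stop (Section A.3). We have not addressed adaptive stopping for draws without replacement.

# Appendix

## A Proofs for probabilistic disjunctions

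### A.1 Proof of Theorem 1

We use the circuit form of the Cook–Levin theorem: deciding whether a Boolean circuit outputs 1 on some input is NP-complete [Arora and Barak, 2009, Chapter 6]. Since NOT, AND and OR each take at most three NAND gates, we may assume every gate is a NAND.

*Proof.* By (1), the likelihood is nonzero exactly when each document's support contains a topic bearing that document's label. So the problem is in NP. Changing a ? to 0 preserves this condition, so we need only consider maps into $\{0,1\}$.

Given a circuit, create one topic per wire. Write $(S,y)$ for a document that is uniform on the set $S$ and has label $y$. For each gate $z=\mathrm{NAND}(u,v)$, include

$$(\{u,z\},1),\qquad(\{v,z\},1),\qquad(\{u,v,z\},0).$$

The first two documents say that $\ell(z)=1$ if $\ell(u)=0$ or $\ell(v)=0$. The third says that $\ell(z)=0$ if $\ell(u)=\ell(v)=1$. Finally, include $(\{o\},1)$ for the output wire $o$. The Boolean maps of nonzero likelihood are now exactly the accepting computations of the circuit. ∎

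### A.2 Proof of Theorem 2

*Proof.* For each pair $(t,y)$, put $r=2$ if $y=\ell(t)$ and $r=1/2$ otherwise. In both cases, Assumption 1 says that $(1/r-1)(p_{ty}-r\lambda)\le0$. Define the score

$$Z_{ty}=r^{-n_{ty}}\,e^{(r-1)\lambda n_t}.$$

*Each score has mean at most 1.* The score is a product of one factor per draw. The factor is 1 if $t$ is not selected. Given that $t$ is selected, its mean is

$$\big(1+(1/r-1)p_{ty}\big)\,e^{(r-1)\lambda}\;\le\;e^{(1/r-1)(p_{ty}-r\lambda)}\;\le\;1,$$

by $1+u\le e^u$. So each factor has mean at most 1, and $\mathbb EZ_{ty}\le1$ follows by independence or, without replacement, by Lemma 5 below.

*A mistake makes some score large.* Suppose $n_t\ge n_o$ and $\widehat\ell(t)\ne\ell(t)$. Either the rule chose a wrong label $y$, so that $n_{ty}\ge\lambda n_t$, or it returned ? and the right label $y$ has $n_{ty}<\lambda n_t$. In both cases $r^{-n_{ty}}\ge r^{-\lambda n_t}$. Hence

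$$Z_{ty}\ge\big(e^{r-1}/r\big)^{\lambda n_t}\ge(6/5)^{\lambda n_o},$$

because $e^{r-1}/r$ is either $2/\sqrt e=1.21\ldots$ or $e/2=1.35\ldots$.

By Markov's inequality applied to $\sum_{t,y}Z_{ty}$, a mistake has probability at most $Tk(5/6)^{\lambda n_o}$. Since $5/6<e^{-1/6}$, this is at most $\delta$ for the stated $n_o$. ∎

For independent draws, that is the entire proof. Draws without replacement need the following form of Maclaurin's inequality [Hardy et al., 1934], which also follows from the comparison theorem of Hoeffding [1963]. We give the classical smoothing proof.

**Lemma 5.** *Suppose each response determines a nonnegative factor, whose mean on a uniformly random document is $\mu$. The product of the factors from $m$ draws without replacement has mean at most $\mu^m$.*

*Proof.* Let $a_x\ge0$ be the mean factor on document $x$, so that the $a_x$ average to $\mu$. Responses are independent given the documents. The expected product is therefore the average of $\prod_{x\in B}a_x$ over all $m$-element subsets $B$ of the corpus.

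If the $a_x$ are not all equal, pick $a_x<\mu<a_{x'}$ and replace them by $\mu$ and $a_x+a_{x'}-\mu$. Their sum is unchanged, and their product grows by $(\mu-a_x)(a_{x'}-\mu)$. As a function of these two entries, the average has the form $\alpha+\beta(a_x+a_{x'})+\eta\,a_xa_{x'}$ with $\eta\ge0$, so it does not decrease. Each step makes another entry equal to $\mu$. When all are, the average is $\mu^m$. ∎

### A.3 Remarks on Theorem 2

**Why avoid conditioning.** Take $\lambda\le1/4$ and a single topic $t$, with $\ell(t)=1$. Let $M$ documents have label 1 and always select $t$. Let $M$ others have label 2 and select $t$ with probability $\lambda/2$. Then $p_{t2}\le\lambda/2$ and $p_{t1}\ge8/9$, so Assumption 1 holds.

Now read the whole corpus without replacement. Given $n_t=2M$, we have $n_{t2}=M\ge\lambda n_t$ with certainty. The conditional bound $\Pr(n_{t2}\ge\lambda n_t\mid n_t)\le e^{-\lambda n_t/6}$ used by PD therefore fails here. Their theorem survives because such values of $n_t$ are rare, and the score accounts for this automatically.

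**Adaptive stopping.** With replacement, each factor has mean at most 1 given the past. Freeze all scores at the first mistake, so that later factors equal 1. The frozen scores still have mean at most 1, so the same bound holds for a mistake at any time up to $m$. Letting $m\to\infty$ gives it for all times at once.

**The threshold.** The statement in PD prints $(6/\lambda)\ln(Tk)/\delta$, while their proof uses $(6/\lambda)\ln(Tk/\delta)$. Theorem 2 also covers the literal reading. If $Tk\ge3$, the printed threshold is the larger one, since $(1/\delta-1)\ln(Tk)\ge\ln(1/\delta)$. If $Tk=2$, then $6\ln(6/5)\ln2>3/4$ and $e^{-z}\le1/(ez)$ give

$$2(5/6)^{\lambda n_o}\le2e^{-3/(4\delta)}\le\frac{8\delta}{3e}<\delta.$$

### A.4 Proof of Theorem 3

The first step is that of PD, and the second is the usual argument for Wald's identity.

*Proof.* Let $q(x)$ be the probability that $t$ is selected on document $x$. Multiplying (1), for $y=\ell(t)$, by the bound in Assumption 2 gives $q(x)\ge c_o\theta_t(x)/\sum_{t'\in P}\theta_{t'}(x)$. (This is trivial if $\theta_t(x)=0$.) Hence $\bar q=\mathbb E_x\,q(x)\ge c_o\gamma_t$.

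Let $\tau$ be the draw on which $n_t$ reaches $n_o$, or $\infty$ if there is none. At most $n_o$ selections occur up to that time, so

$$n_o\;\ge\;\sum_{i=1}^m\Pr(\tau\ge i,\ \text{draw }i\text{ selects }t)\;\ge\;\bar q\sum_{i=1}^m\Pr(\tau\ge i)\;=\;\bar q\;\mathbb E\min(\tau,m).$$

It remains to justify the middle step. With replacement it is an equality, by independence, and we may let $m\to\infty$.

Without replacement, fix $i$ and put $h(x)=\Pr(\tau\ge i\mid\text{draw }i\text{ is }x)$. We need $\mathbb E[qh]\ge\mathbb Eq\;\mathbb Eh$. Suppose $q(x)\ge q(x')$. A uniform sample of $i-1$ documents avoiding $x$ becomes one avoiding $x'$ when $x'$, if present, is replaced by $x$. This can only raise the chance of $n_o$ selections, so $h(x)\ge h(x')$. Thus

$$(q(x)-q(x'))(h(x)-h(x'))\ge0$$

for every pair. Averaging over independent uniform $x,x'$, as in Chebyshev's sum inequality, gives the claim. ∎

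## B Proof of Theorem 4

This is the argument of Bartlett and Mendelson [2002], with weighted coordinates.

*Proof.* Put $s=\frac1n\sum_i\sigma_ix_i$. Since $w^*$ is supported on $R$, we have $\|w^*\|_A^2=\|w^*\|_2^2/c$. By Cauchy–Schwarz, every $w\in\mathcal F$ satisfies

$$(w\cdot s)^2\le\Big(\sum_jA_{jj}w_j^2\Big)\Big(\sum_j\frac{s_j^2}{A_{jj}}\Big)\le\|w^*\|_2^2\Big(\frac1c\|s_o\|_2^2+\|s_R\|_2^2\Big).$$

The independent signs cancel all cross terms in expectation, so $\mathbb E\|s_o\|_2^2=\frac1n\mathbb E\|x_o\|_2^2$, and likewise for $s_R$. The result follows from $R_n(\mathcal F)^2\le\mathbb E\sup_{w\in\mathcal F}(w\cdot s)^2$. ∎
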